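# ASYMPTOTICALLY SHARP STEP COUNTS FOR A LAVRENTIEV-TYPE METHOD UNDER A CENTER-LIPSCHITZ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and George proved linear convergence of Newton's method for the Lavrentiev equation $F(x)+\alpha(x-x_0)=y^\delta$, where $F$ is monotone and satisfies a center-Lipschitz range condition with constant $L$. They expected order two in practice. We find the worst-case number of steps, to leading order, in smoothness classes ranging from $C^2$ to analytic. The initial error $\rho$ must satisfy $L\rho<0.43$, or $L\rho<1/2$ if the iterates are projected onto a suitable ball. Under a Hölder source condition, with the a priori choice of $\alpha$, the count has order $\ln(1/\delta)$ for finitely differentiable operators. For analytic operators it is asymptotic to
$$\Big(\frac1{\ln 2}+\frac1{\ln(1/(2L\rho))}\Big)\ln\ln\frac1\delta .$$
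This is exponentially smaller than the known count, but it corresponds to an order strictly below two. In each class a single ill-posed operator attains the count as $\delta\to0$. In the worst case, no deterministic method using $F$ and $F'$ solves the Lavrentiev equation faster by more than a constant factor.

*Key words and phrases:* Ill-posed problems, Lavrentiev regularization, Newton's method, center-Lipschitz condition, lower bounds.

*Mathematics Subject Classification:* 65J15, 65J20, 47J06, 65Y20.

## 1. Introduction

We consider the ill-posed equation
$$F(x)=y, \tag{1.1}$$
where $X$ is a real Hilbert space and $F:D(F)\subseteq X\to X$ is monotone, that is, $\langle F(x)-F(u),x-u\rangle\ge0$ on $D(F)$. We write $U(x,r)$ for an open ball. Let $\hat x$ solve (1.1), let $x_0$ be an initial guess, and put $\rho=\|\hat x-x_0\|>0$. Given data with $\|y^\delta-y\|\le\delta$, one approximates $\hat x$ by the solution $x_\alpha^\delta$ of
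$$F(x)+\alpha(x-x_0)=y^\delta. \tag{1.2}$$
For $y^\delta=y$ this solution is denoted by $x_\alpha$. Put $R_\alpha(x)=F'(x)+\alpha I$. The method studied here is
$$x_{n+1}=P_Q\Big(x_n-R_\alpha(x_n)^{-1}\big(F(x_n)-y^\delta+\alpha(x_n-x_0)\big)\Big), \tag{1.3}$$
where $P_Q$ is the metric projection onto a closed convex set $Q$. For $Q=X$ it is method (1.10) of [1]. The projected form is proposed in [1, Remark 1.2]. We write $e_n=\|x_n-x_\alpha^\delta\|$.

George and Elmahdy [5] proved quadratic convergence under the following condition.

**Assumption 1.** *For $x,u$ in a neighborhood of $x_0$ and $\hat x$, and $v\in X$, there is $\Phi\in X$ with $[F'(x)-F'(u)]v=F'(u)\Phi$ and $\|\Phi\|\le k\|v\|\,\|x-u\|$, where $k$ is a constant.*

Argyros and George [1] weakened it to a centered condition. We need their condition only on a part of their domain.

**Assumption 2.** (cf. [1], Assumptions 7 and 8) *There are $r>\rho$ and $L>0$ such that $F$ is monotone and Fréchet differentiable on $U(\hat x,r)$, and for $x,u\in U(\hat x,r)$ and $v\in X$ there is $\Phi\in X$ with*
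$$[F'(x)-F'(u)]v=F'(u)\Phi,\qquad \|\Phi\|\le L\|v\|\big(\|x-x_0\|+\|u-x_0\|\big).$$

Under a smallness condition that forces $L\rho<1/16$, they obtain $e_n=O(q^n)$ with some $q>4L\rho$, and they stop when $q^n\le\delta/\alpha$. For Hölder source conditions this takes a number of steps of order $\ln(1/\delta)$. In [1, Remark 2.6] they call their bounds too pessimistic and predict a computational order of convergence close to two.

Centered conditions for Newton's method were studied earlier by Gutiérrez and Hernández [6]. They are also applied to Lavrentiev regularization in [2, 10]. We know of no published work that determines the step count of (1.3) under Assumption 2.

The question is not settled by assuming $F'$ Lipschitz. Convergence is then eventually quadratic, but the standard estimate $e_{n+1}\le Ce_n^2/\alpha$ helps only when $e_n$ is of order $\alpha$. By that time the iteration has normally been stopped. We show that the answer is governed by the growth of the higher derivatives of $F$.

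Fix a sequence $M=(M_j)_{j\ge1}$ with $j!\le M_j\le\infty$ and $M_1<\infty$.

**Assumption 3.** *There are $r_1\in(0,r]$ and $B>0$ such that, whenever $M_j<\infty$, the operator $F$ is of class $C^{j+1}$ on $U(\hat x,r_1)$ and $\|F^{(j+1)}(x)\|\le B^jM_j$ there.*

**Assumption 4.** *Either $Q=X$ and $L\rho<h_0:=(2\sqrt7-4)/3=0.4305\ldots$, or $Q=\overline{U(x_0,r_Q)}$ with $\rho<r_Q<1/(2L)$.*

For $0<\alpha\le1$ and $0<\varepsilon\le1/3$ define
$$\theta=2L\rho,\qquad \Lambda(\alpha)=\inf_{j\ge1}\Big(\frac{M_j}{\alpha}\Big)^{1/j},\qquad H=\min\Big\{\Lambda(\alpha),\frac1\varepsilon\Big\},$$
$$\mathcal N(\alpha,\varepsilon)=\frac{\ln H}{\ln(1/\theta)}+\log_2\ln\frac1\varepsilon. \tag{1.4}$$
We prove the following.

- Under Assumptions 2–4, if $x_\alpha^\delta$ is near $\hat x$ and $\delta/\alpha\le\varepsilon$, then $\mathcal N+O(1)$ steps give $e_n\le\varepsilon$ (Theorem 2.3).
- For every $M$ and every $L\rho$ allowed by Assumption 4, one ill-posed operator satisfying Assumptions 2 and 3 needs $\mathcal N-O(\ln\ln H)$ steps, for all small $\alpha$ and $\varepsilon$ (Theorem 4.3).
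- Every deterministic method needs a fixed multiple of $\mathcal N$ evaluations of $(F,F')$ in the worst case (Theorem 5.1). In this last result the operator depends on $\alpha$, $\varepsilon$ and the method.

**Remark 1.1.** The class $C^{m+1}$ is given by $M_j=j!$ for $j\le m$ and $M_j=\infty$ for $j>m$. Here $\Lambda(\alpha)\asymp\alpha^{-1/m}$.

The Gevrey class of order $s\ge1$ is given by $M_j=(j!)^s$, and $s=1$ is the analytic class. Here $\Lambda(\alpha)\asymp\ln^s(1/\alpha)$ as $\alpha\to0$. For the upper bound take $j=\lceil\ln(1/\alpha)\rceil$. For the lower bound use $j!\ge w^j\exp(-w)$ with $w=s^{-1}\ln(1/\alpha)$. In particular, $\Lambda(\alpha)\ge\max\{1,\ln(1/\alpha)\}$ for every $M$.

Section 2 proves the upper bound and Section 3 derives the stopping index. Section 4 constructs the extremal operator, and Section 5 treats arbitrary methods.

## 2. Convergence analysis

Replacing $F(x)$ by $LF(x_0+x/L)$ multiplies the data and the errors by $L$ and changes only the constants in our estimates. We therefore take $x_0=0$ and $L=1$ from now on.

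Monotonicity gives $\langle F'(u)v,v\rangle\ge0$, and hence
$$\|R_\alpha(u)^{-1}\|\le1/\alpha,\qquad \|R_\alpha(u)^{-1}F'(u)\|\le1 .$$
So Assumption 2 implies
$$\|R_\alpha(u)^{-1}(F'(x)-F'(u))\|\le\|x\|+\|u\|. \tag{2.1}$$

We begin with a linear estimate of the usual kind (cf. [1, 6]). We do not claim that the constant $h_0$ is optimal.

**Lemma 2.1.** *Let Assumptions 2 and 4 hold. There are $\gamma,C_1>0$ and $\kappa<1$, depending only on $\rho$ and $Q$, with the following property. If $\|x_\alpha^\delta-\hat x\|\le\gamma$ and $h=\|x_\alpha^\delta\|$, then (1.3) is well defined, $2h\le\kappa$, and*
$$e_1\le h^2/2,\qquad e_{n+1}\le\kappa e_n,\qquad e_n\le C_1(2h)^n .$$

**Proof.** Choose $\gamma\le\rho/2$ so small that $\bar h=\rho+\gamma$ is less than $h_0$, respectively less than $r_Q$. Put $\kappa=2\bar h+\frac34\bar h^2$, respectively $\kappa=2r_Q$. Then $2h\le\kappa<1$ and $x^*:=x_\alpha^\delta\in Q$. Since $P_Q$ is nonexpansive,
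$$e_{n+1}\le\big\|R_\alpha(x_n)^{-1}\big(F(x_n)-F(x^*)-F'(x_n)(x_n-x^*)\big)\big\|. \tag{2.2}$$
If $x_n\in U(\hat x,r)$, then (2.1) and the mean value inequality give
$$e_{n+1}\le e_n\int_0^1\big((1-t)h+(1+t)\|x_n\|\big)dt=\frac{h+3\|x_n\|}2\,e_n\le\Big(2h+\frac32e_n\Big)e_n. \tag{2.3}$$
Thus $e_1\le h^2/2$. By induction $e_{n+1}\le\kappa e_n$: use $e_n\le h^2/2$ if $Q=X$, and $\|x_n\|\le r_Q$ otherwise. The iterates stay in $U(\hat x,r)$, because $h^2/2+\gamma\le h/4+\gamma<\rho$. Finally, (2.3) yields
$$e_n\le(2h)^n\prod_{i\ge1}\Big(1+\frac{3e_i}{4h}\Big)\le(2h)^n\exp\frac1{1-\kappa}.\qquad\blacksquare$$

The next lemma recovers a Lipschitz estimate from (2.1), with the factor $\Lambda(\alpha)$ in place of $1/\alpha$. Its proof is the classical argument for interpolation inequalities of Landau–Kolmogorov and Cartan–Gorny type; see [7] for such inequalities.

**Lemma 2.2.** *Under Assumptions 2 and 3 there is $C_2\ge1$ such that*
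$$\|R_\alpha(u)^{-1}F''(x)\|\le C_2\Lambda(\alpha)\qquad\text{for } x,u\in U(\hat x,r_1/2),\ 0<\alpha\le1 .$$

**Proof.** We may assume $B\ge2/r_1$. For unit vectors $a,v,w$ put
$$p(t)=\big\langle R_\alpha(u)^{-1}(F'(x+ta)-F'(u))v,\,w\big\rangle,\qquad|t|\le r_1/2 .$$
By (2.1), $|p|\le C_0:=2(\rho+r_1)$. Fix $j$ with $M_j<\infty$ and put $\Lambda_j=(M_j/\alpha)^{1/j}$. Then $|p^{(j)}|\le(B\Lambda_j)^j$.

Let $\ell=(j!)^{1/j}/(B\Lambda_j)$, so that $\ell\le r_1/2$. On $[-\ell,\ell]$ the Taylor polynomial of $p$ of degree $j-1$ differs from $p$ by at most 1. For $j\ge2$, Bernstein's inequality for algebraic polynomials gives
$$|p'(0)|\le\frac{(j-1)(C_0+1)}{\ell}\le3(C_0+1)B\Lambda_j .$$
The last bound also holds for $j=1$. Take the infimum over $j$ and the supremum over $a,v,w$. ∎

**Theorem 2.3.** *Let Assumptions 2–4 hold. There are $\gamma,C>0$, depending only on $\rho,Q,r_1,B$, such that*
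$$e_n\le\varepsilon\qquad\text{for all } n\ge\mathcal N(\alpha,\varepsilon)+C,$$
*whenever $0<\alpha\le1$, $0<\varepsilon\le1/3$, $\delta/\alpha\le\varepsilon$ and $\|x_\alpha^\delta-\hat x\|\le\gamma$.*

**Proof.** Take $\gamma\le r_1/4$ in Lemma 2.1. With $w=(y^\delta-y)/\alpha$, monotonicity gives $\langle x_\alpha^\delta-\hat x,x_\alpha^\delta-w\rangle\le0$. Therefore
$$h\le\tfrac12\|\hat x+w\|+\tfrac12\|\hat x-w\|\le\rho+\delta/\alpha. \tag{2.4}$$
So $2h\le\min\{\kappa,\theta+2\varepsilon\}$. Since $\varepsilon\ln H\le1$, it follows that
$$\frac{\ln H}{\ln(1/(2h))}\le\frac{\ln H}{\ln(1/\theta)}+O(1).$$
If $H=1/\varepsilon$, Lemma 2.1 completes the proof.

Let $H=\Lambda(\alpha)$. By Lemma 2.1 there is $n_1\le\ln H/\ln(1/\theta)+O(1)$ such that $e_n<r_1/4$ and $C_2He_n\le1/3$ for $n\ge n_1$. For these $n$, (2.2) and Lemma 2.2 give $C_2He_{n+1}\le(C_2He_n)^2$. Hence $e_{n_1+i}\le3^{-2^i}$, which is at most $\varepsilon$ for $i\ge\log_2\ln(1/\varepsilon)$. ∎

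## 3. Stopping index under source conditions

We use the Hölder case of [1, Assumption 9].

**Assumption 5.** *$F'(x_0)$ is self-adjoint and $x_0-\hat x=F'(x_0)^\nu v$ for some $v\in X$ and $0<\nu\le1$.*

The following estimate is standard (cf. [8, 9]).

**Proposition 3.1.** *Let Assumptions 2, 4 and 5 hold, and let $\delta/\alpha<r-\rho$. Then $x_\alpha^\delta$ exists and*
$$\|x_\alpha^\delta-\hat x\|\le2\|v\|\alpha^\nu+\delta/\alpha .$$

**Proof.** By [9, Theorem 1.1], equation (1.2) has a unique solution in $\overline{U(\hat x,\rho+\delta/\alpha)}$ if $F$ is monotone and differentiable on this ball. Monotonicity gives $\|x_\alpha^\delta-x_\alpha\|\le\delta/\alpha$, and (2.4) gives $\|x_\alpha\|\le\rho$. Put $W(x)=R_\alpha(x_0)^{-1}(F(x)-F'(x_0)x)$. Then
$$x_\alpha-\hat x=\alpha R_\alpha(x_0)^{-1}(x_0-\hat x)-\big(W(x_\alpha)-W(\hat x)\big).$$
The first term has norm at most $\alpha^\nu\|v\|$. By (2.1), the second has norm at most $\rho\|x_\alpha-\hat x\|$, and $\rho<1/2$. ∎

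We make the a priori choice
$$\alpha=\delta^{1/(1+\nu)},\qquad\varepsilon=\delta^{\nu/(1+\nu)},\qquad n_\delta=\mathcal N(\alpha,\varepsilon). \tag{3.1}$$
Theorem 2.3, Proposition 3.1 and Remark 1.1 now give the following.

**Theorem 3.2.** *Let Assumptions 2–5 hold, with the choice (3.1). There is $C$ such that, for small $\delta$,*
$$\|x_n-\hat x\|\le(2\|v\|+2)\,\delta^{\nu/(1+\nu)}\qquad\text{for all } n\ge n_\delta+C .$$
*In the class $C^{m+1}$,*
$$n_\delta=\frac{\min\{\nu,1/m\}}{1+\nu}\cdot\frac{\ln(1/\delta)}{\ln(1/\theta)}+O\Big(\ln\ln\frac1\delta\Big). \tag{3.2}$$
*In the Gevrey class of order $s$,*
$$n_\delta=\frac{\ln\ln(1/\delta)}{\ln\varrho}+O(1),\qquad\text{where}\quad\frac1{\ln\varrho}=\frac1{\ln2}+\frac s{\ln(1/\theta)}. \tag{3.3}$$

Formula (3.3) is the step count of a method of order $\varrho$, and $1<\varrho<2$.

## 4. Extremal example

The example has one coordinate for each large integer $k$. In this coordinate the method makes $k$ steps with a ratio close to $\theta$, and then converges no faster than quadratically. Slow Newton sequences are commonly built by prescribing values and slopes at the iterates; see, for instance, [4]. Here one construction must work for all small $\alpha$, keep the exact constant in Assumption 2, and respect the sequence $M$.

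A bounded function on $\mathbb R$ has *type* $\tau$ if its Fourier transform is supported in $[-\tau,\tau]$. Types add under multiplication. Bernstein's inequality states that $\|f'\|_\infty\le\tau\|f\|_\infty$ for $f$ of type $\tau$.

Fix an even Schwartz function $K\ge0$ of type 1 with $\int K=1$; the square of a suitable function of type $1/2$ will do. Put $K_\sigma(z)=\sigma^{-1}K(z/\sigma)$. Convolution with $K_\sigma$ produces a function of type $1/\sigma$. It increases neither the supremum norm nor the Lipschitz constant.

**Lemma 4.1.** *Let $\phi$ be bounded and 1-Lipschitz. Then $|\phi*K_\sigma-\phi|\le C\sigma$. If $\phi$ is affine on $[z-D,z+D]$, then*
$$|(\phi*K_\sigma)^{(i)}(z)-\phi^{(i)}(z)|\le C\sigma^2/D^{i+1},\qquad i=0,1,2 .$$
*Here $C$ depends only on $K$.*

**Proof.** The first bound follows from $\int|w|K(w)\,dw<\infty$. Since $K$ is even, convolution reproduces affine functions. After subtracting the affine function in question, we bound the second difference by
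$$2\sigma^{1-i}\int_{|w|>D/\sigma}|w|\,|K^{(i)}(w)|\,dw\le C\sigma^{1-i}(\sigma/D)^{i+1}.\qquad\blacksquare$$

**Example 4.2.** Fix $M$, and fix $\rho$ and $Q$ as in Assumption 4. Put
$$b=\frac\rho{1+\rho}<\frac13,\qquad\text{so that}\qquad\frac b\rho=1-b,\quad\frac{2b}{1-b}=\theta .$$
Below, $k\ge k_0$, and $k_0$ is taken large in terms of $\rho$, $Q$ and $M_1$. The constants in the estimates for coordinate $k$ do not depend on $k$, $k_0$ or $\alpha$. Write $[z]_a=\max\{-a,\min\{z,a\}\}$.

For each $k$ set
$$\beta=b\Big(1-\frac1k\Big),\qquad p=b\Big(1-\frac2k\Big),\qquad\theta_k=\frac{\beta+p}{1-\beta},$$
$$\xi_i=k^{-2}(-\theta_k)^{i-1}\quad(1\le i\le k+1),\qquad\omega=|\xi_{k+1}|,\qquad\sigma_k=k^{-4}\omega .$$
We have $\theta-C/k\le\theta_k\le\theta$, and therefore
$$\omega\asymp k^{-2}\theta^k,\qquad\sigma_k\asymp k^{-6}\theta^k. \tag{4.1}$$

For $i\le k$ let $w_i$ be the following continuous piecewise linear function, odd about $\xi_i$. It has slope $-(\beta+p)$ for $|z-\xi_i|\le k^{-2}|\xi_i|$. On either side it continues with slope $\beta-p$ until it reaches zero, and it vanishes from there on. Its support lies in $|z-\xi_i|\le2|\xi_i|/k$. These supports are disjoint and lie in $[-2k^{-2},2k^{-2}]$.

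Put
$$\phi(z)=k^{-2}+p\,[z]_{2k^{-2}}+\sum_{i=1}^kw_i(z).$$
The slopes of $\phi$ are $0$, $p$ and $\pm\beta$. For $i\le k$ we have
$$z+\phi(z)-\phi(0)=(1-\beta)(z-\xi_{i+1})\qquad\text{if }|z-\xi_i|\le k^{-2}|\xi_i|. \tag{4.2}$$

Now define
$$f_k(z)=(\phi*K_{\sigma_k})(z)-k^{-3}\omega\cos\frac z{2\omega},\qquad\chi_k=\big(\rho^{-1}[\,\cdot\,]_\rho*K_{\sigma_k}\big)^2 .$$
Both functions have type $2/\sigma_k$. The function squared in $\chi_k$ is odd, bounded by 1 and $\rho^{-1}$-Lipschitz. Hence
$$|f_k|\le2k^{-2},\qquad|f_k'|\le b\Big(1-\frac1{2k}\Big), \tag{4.3}$$
$$0\le\chi_k(t)\le\min\{1,|t|/\rho\},\quad|\chi_k'(t)|\le C\min\{1,|t|\},\quad\chi_k(t)=1+O(\sigma_k+|t-\rho|). \tag{4.4}$$

Let $\lambda_k=k^{-1}\inf_jM_j\sigma_k^j$. This is positive, since $j!\,\sigma^j\ge\exp(-1/\sigma)$. Also $\lambda_k\le M_1\sigma_k\le1$.

On $X=\mathbb R\oplus\ell^2$, with elements $x=(t,(z_k)_{k\ge k_0})$, define
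$$F(x)=\Big(t,\ \big(\lambda_k\,[\,z_k+\chi_k(t)f_k(z_k)\,]\big)_{k\ge k_0}\Big),\qquad x_0=0,\quad\hat x=(\rho,0),\quad y=F(\hat x). \tag{4.5}$$

**Theorem 4.3.** *The operator (4.5) is injective, and its inverse is discontinuous at $y$. It satisfies Assumption 2 with $L=1$ and Assumption 3 on all of $X$. It satisfies Assumption 5 for every $\nu\in(0,1]$.*

*Let $y^\delta=y$. There is $C$ such that, for all sufficiently small $\alpha$ and $\varepsilon$,*
$$e_n\le\varepsilon\quad\Longrightarrow\quad n\ge\mathcal N(\alpha,\varepsilon)-C\ln\ln H. \tag{4.6}$$

**Proof.** *Step 1: smoothness.* By (4.3), (4.4) and Bernstein's inequality, each partial derivative of order $j+1$ of $\chi_k(t)f_k(z)$ is at most $C(2/\sigma_k)^j$ in modulus. If $M_j<\infty$, the derivatives of $x\mapsto\lambda_k\chi_k(t)f_k(z_k)$ of orders up to $j+1$ therefore have norm at most
$$C4^j\lambda_k\sigma_k^{-j}\le C4^jM_j/k .$$
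The components are orthogonal and $\sum k^{-2}<\infty$. So the series for the nonlinear part of $F$ converges uniformly, together with these derivatives. This proves Assumption 3.

*Step 2: the other hypotheses.* For $v=(\tau,(\zeta_k))$ we have
$$F'(x)v=\big(\tau,(\lambda_k[d_k(x)\zeta_k+c_k(x)\tau])_k\big),$$
where $d_k(x)=1+\chi_k(t)f_k'(z_k)$ and $c_k(x)=\chi_k'(t)f_k(z_k)$. By (4.3) and (4.4),
$$|d_k-1|\le b,\qquad|d_k-1|\le(1-b)\Big(1-\frac1{2k}\Big)|t|,\qquad|c_k|\le Ck^{-2}\min\{1,|t|\}.$$
Completing squares gives, for large $k_0$,
$$\langle F'(x)v,v\rangle\ge\tau^2\Big(1-\sum_k\frac{\lambda_kc_k^2}{4d_k}\Big)\ge0 .$$
Thus $F$ is monotone.

Next, $[F'(x)-F'(u)]v=F'(u)\Phi$ for $\Phi=(0,(\Phi_k))$, where
$$\Phi_k=\frac{(d_k(x)-d_k(u))\zeta_k+(c_k(x)-c_k(u))\tau}{d_k(u)} .$$
Put $T=\|x\|+\|u\|$. By convexity of the square,
$$\Phi_k^2\le T^2\Big[\Big(1-\frac1{2k}\Big)|\zeta_k|+Ck^{-2}|\tau|\Big]^2\le T^2\big[\zeta_k^2+2C^2k^{-3}\tau^2\big].$$
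For large $k_0$ the sum over $k$ is at most $T^2\|v\|^2$. This is Assumption 2 with $L=1$.

The operator is injective because $d_k>0$. Changing the coordinate $z_k$ of $\hat x$ by 1 changes $F$ by at most $2\lambda_k$, which tends to zero. So the inverse is discontinuous at $y$. Finally, $F'(0)=\operatorname{diag}(1,(\lambda_k))$, so Assumption 5 holds with $v=-\hat x$.

*Step 3: reduction to scalar iterations.* We first omit $P_Q$. Since $F(0)=0$, the first step gives $t=t_\alpha:=\rho/(1+\alpha)$, and later steps do not change $t$.

Fix $k$, put $\mu=\alpha/\lambda_k$, and let $z^{(n)}$ be coordinate $k$ of $x_n$. Then
$$z^{(1)}=\chi_k(\rho)f_k(0)/(1+\mu).$$
The later $z^{(n)}$ are the scalar Newton iterates for
$$g(z)=(1+\mu)z+\chi_k(t_\alpha)f_k(z)-\chi_k(\rho)f_k(0).$$
The zero $z^*$ of $g$ is coordinate $k$ of $x_\alpha$.

We have $|g'-(1+\mu)|\le b$, so $\sup g'/\inf g'<2$. Hence $|z^{(n)}-z^*|$ is nonincreasing for $n\ge1$. Moreover $|z^{(1)}|\le2k^{-2}$ and $|z^*|\le\frac32|g(0)|\le3k^{-2}$. It follows that $|z^{(n)}|\le8k^{-2}$.

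For large $k_0$, all iterates therefore lie in $Q$, whatever the value of $\alpha>0$. So the projection never acts.

*Step 4: the linear phase.* In this step and the next, assume
$$\alpha\le k^{-3}\lambda_k. \tag{4.7}$$
Then $\mu\le k^{-3}$ and $\alpha=O(\sigma_k)$. By (4.4), both $\chi_k(t_\alpha)$ and $\chi_k(\rho)$ equal $1+O(\sigma_k)$. In particular, $z^*=O(k^{-4}\omega)$. Lemma 4.1 gives $f_k=\phi+O(k^{-3}\omega)$.

Put
$$J_i=\{z:|z-\xi_i|\le\tfrac12k^{-2}|\xi_i|\}.$$
Since $z^{(1)}=\xi_1(1+O(k^{-3}))$, we have $z^{(1)}\in J_1$.

Let $z\in J_i$ with $i\le k$. By (4.2), and by Lemma 4.1 with $D=k^{-2}\omega/2$,
$$g(z)=(1-\beta)(z-\xi_{i+1})+O(k^{-3}|\xi_i|),\qquad g'(z)=1-\beta+O(k^{-3}).$$
Thus
$$z-g(z)/g'(z)=\xi_{i+1}+O(k^{-3}|\xi_i|).$$
This point belongs to $J_{i+1}$ for large $k_0$, because $|\xi_{i+1}|\ge\theta|\xi_i|/2$. Hence $z^{(n)}\in J_n$ for $1\le n\le k+1$. Also $e_0\ge t_\alpha\ge\rho/2$. We conclude that
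$$e_n\ge\omega/2\quad(0\le n\le k+1),\qquad|z^{(k+1)}-z^*|\ge\omega/2. \tag{4.8}$$

*Step 5: the quadratic phase.* By Steps 3 and 4, the zero $z^*$ and all $z^{(n)}$ with $n\ge k+1$ lie in the interval $|z|\le(1+1/k)\omega$. The function $\phi$ is affine on the larger interval $|z|\le(1-2/k)\omega/\theta$.

On the smaller interval, Lemma 4.1 therefore applies with $D=c\omega$, where $c>0$ depends only on $\theta$. It gives
$$f_k''\ge\frac{k^{-3}\cos1}{4\omega}-\frac{Ck^{-8}}\omega\ge\frac{k^{-3}}{10\,\omega}.$$
By (4.1) the right side tends to infinity with $k$. So $g''\ge4$ on this interval for large $k_0$, while $0<g'\le2$. Newton's error formula yields
$$|z^{(n+1)}-z^*|\ge|z^{(n)}-z^*|^2\qquad(n\ge k+1).$$
Consequently
$$e_{k+1+i}\ge(\omega/2)^{2^i}\qquad(i\ge0). \tag{4.9}$$

*Step 6: choice of the coordinate.* For small $\alpha$ and $\varepsilon$ the number $H$ is large. Take
$$k=\Big\lfloor\frac{\ln H-11\ln\ln H}{\ln(1/\theta)}\Big\rfloor .$$
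Then $k\ge k_0$ and $\theta^kH\ge(\ln H)^{11}$. By (4.1), $\sigma_kH\ge k^4$ when $H$ is large. For every $j\ge1$ it follows that
$$M_j\sigma_k^j\ge\alpha\big(\Lambda(\alpha)\sigma_k\big)^j\ge\alpha k^4 ,$$
which proves (4.7). Also $\varepsilon\le1/H\le\sigma_k<\omega/2$.

If $e_n\le\varepsilon$, then (4.8) and (4.9) force
$$n\ge k+1+\log_2\frac{\ln(1/\varepsilon)}{\ln(2/\omega)} .$$
Since $\ln(2/\omega)=O(\ln H)$, this is (4.6). ∎

**Corollary 4.4.** *Consider (4.5) with $y^\delta=y$ and the choice (3.1), and fix $c>0$. As $\delta\to0$,*
$$\|x_n-\hat x\|\le c\,\delta^{\nu/(1+\nu)}\quad\Longrightarrow\quad n\ge(1-o(1))\,n_\delta .$$
*Thus the leading constants in (3.2) and (3.3) are best possible. In the Gevrey classes the implication holds for every choice of $\alpha=\alpha(\delta)>0$, with $n_\delta$ given by (3.3).*

**Proof.** Let $\varepsilon=\delta^{\nu/(1+\nu)}$. The first coordinate gives $\|x_n-\hat x\|\ge\rho\alpha/(1+\alpha)$. So the hypothesis forces $\alpha=O(\varepsilon)$, however $\alpha$ is chosen. Proposition 3.1 with $\nu=1$ gives $\|x_\alpha-\hat x\|\le2\rho\alpha$. Hence $e_n\le c'\varepsilon$ for a constant $c'$, and (4.6) gives
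$$n\ge(1-o(1))\,\mathcal N(\alpha,c'\varepsilon).$$
For the choice (3.1), $\mathcal N(\alpha,c'\varepsilon)=n_\delta+O(1)$. In a Gevrey class, $\alpha=O(\varepsilon)$ already implies $\ln\Lambda(\alpha)\ge s\ln\ln(1/\delta)-O(1)$, and so $\mathcal N(\alpha,c'\varepsilon)\ge n_\delta-O(1)$. ∎

**Remark 4.5.** The computational order of convergence in [1, Remark 2.6] is
$$\varrho_n=\frac{\ln(e_{n+1}/e_n)}{\ln(e_n/e_{n-1})}.$$
Consider (4.5) with $y^\delta=y$ and the choice (3.1), and let $N$ be the first index with $e_N\le\varepsilon$. By Lemma 2.1, the numbers $\varrho_1,\dots,\varrho_{N-2}$ are positive and
$$\varrho_1\cdots\varrho_{N-2}=\frac{\ln(e_{N-2}/e_{N-1})}{\ln(e_0/e_1)}\le\ln\frac1\varepsilon .$$
By (4.6), their geometric mean is at most $1+o(1)$ in the class $C^{m+1}$, and at most $\varrho+o(1)$ in a Gevrey class.

For analytic operators, $\varrho=\sqrt2$ at $L\rho=1/4$. At $L\rho=1/32$, which is inside the range of [1], we get $\varrho=2^{4/5}\approx1.74$. So the order two predicted in [1] need not be observed over the run, even when $F$ is analytic. In the class $C^2$, formula (3.2) shows that the stopping rule $q^n\le\delta/\alpha$ of [1] is asymptotically exact once $q$ is replaced by $2L\rho$.

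## 5. Examples for arbitrary methods

A *deterministic method* is given $\alpha,\varepsilon,x_0,y$ and the constants of the class. It evaluates $(F,F')$ at adaptively chosen points and then returns a point. No other restriction is placed on its computations.

We use the classical adversary argument, which perturbs the function without changing earlier answers. Case (a) below is essentially the known bound on the order of root-finding methods (cf. [3]). Case (b) gives the dependence on $\alpha$ and $M$.

**Theorem 5.1.** *Fix $M$ and $\rho\in(0,1/2)$. There are $B,c>0$ such that the following holds for all sufficiently small $\alpha$ and $\varepsilon$. For every deterministic method with at most $c\,\mathcal N(\alpha,\varepsilon)$ evaluations, there is a problem (1.1) on $\mathbb R^2$ such that*

- *$\|\hat x-x_0\|\le\rho$;*
- *Assumptions 2 and 3 hold on all of $\mathbb R^2$, with the constants $L=1$ and $B$;*
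- *the output has distance greater than $\varepsilon$ from $x_\alpha$.*

**Proof.** Write $\|f\|_*=\max\{\|f\|_\infty,\|f'\|_\infty\}$. Call $f$ *admissible* if it has type $\Lambda(\alpha)$ and $\|f\|_*\le\eta$, where $\eta\le1$ is small in terms of $\rho$. Put $t_\alpha=\rho/(2+2\alpha)$ and
$$F(t,z)=\big(t,\ \alpha[z+\chi(t)f(z)]\big),\qquad\chi(t)=\frac{\sin^2t}{\sin^2t_\alpha},\qquad y=(\rho/2,0).$$
Both $|\chi|$ and $|\chi'|$ are at most $C\min\{1,|t|\}$. For small $\eta$, the formulas of Step 2 above therefore give monotonicity and Assumption 2. The second coordinate of $\hat x$ is $O(\eta)$, so $\|\hat x\|\le\rho$. Assumption 3 holds with a fixed $B$, by Bernstein's inequality and $\alpha\Lambda(\alpha)^j\le M_j$.

The second coordinate of $x_\alpha$ is the zero of $2z+f(z)$. An evaluation at $(t,u)$ is determined by $f(u)$ and $f'(u)$. We count the output as a last evaluation point, and let $u_1,\dots,u_n$ be the second coordinates of all these points.

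We shall choose numbers $d_i>0$ with $d_{i+1}\le d_i/100$. Start from $f_0=0$ and $z_0=0$. When $u_i$ is presented, put $z_i=z_{i-1}$ if $|u_i-z_{i-1}|\ge2d_i$, and $z_i=z_{i-1}+4d_i$ otherwise. Then $|u_i-z_i|\ge2d_i$. For $l\ge i$ we get
$$|z_l-z_i|\le d_i/20,\qquad|u_i-z_l|\ge d_i. \tag{5.1}$$
Answer the evaluation using
$$f_i=f_{i-1}-a_i\psi_i,\qquad a_i=\frac{2z_i+f_{i-1}(z_i)}{\psi_i(z_i)},$$
where $\psi_i(z_i)>0$ and $\psi_i,\psi_i'$ vanish at $u_1,\dots,u_{i-1}$. The earlier answers remain valid, and $2z_i+f_i(z_i)=0$. If $f_{i-1}$ is admissible, then
$$|a_i|\le12d_i/\psi_i(z_i). \tag{5.2}$$
If all $f_i$ are admissible, the method has error at least $d_n$ for $f=f_n$. We verify admissibility by induction in two cases, with $A\ge100$ large in terms of $\eta$.

The function $S(w)=1-(\sin w/w)^2$ has type 2 and a double zero at 0. It satisfies
$$\tfrac14\min\{1,w^2\}\le S(w)\le1,\qquad|1-S(w)|+|S'(w)|\le C\min\{1,w^{-2}\}.$$
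Put $\Pi_i(z)=\prod_{l<i}S((z-u_l)/\sigma)$.

(a) Take $\sigma=2n$, $d_i=(An)^{-4^i}$ and $\psi_i=\Pi_i$. Then $\psi_i$ has type 1 and $\|\psi_i\|_*\le1$. By (5.1),
$$\psi_i(z_i)\ge\prod_{l<i}\Big(\frac{d_l}{4n}\Big)^2\ge\prod_{l<i}d_l^3=(An)^4d_i .$$
By (5.2), $\sum|a_i|\le12n(An)^{-4}\le\eta$, so all $f_i$ are admissible. Accuracy $\varepsilon$ therefore requires
$$4^n\ln(An)\ge\ln(1/\varepsilon). \tag{5.3}$$

(b) Suppose that $A^{4n}\le H$. Take $\sigma=A^{-3n}$ and $d_i=A^{-i}$ for $i\ge0$. For a given $i$ write $d=d_{i-1}$. Let $T_i$ equal 1 for $|z-z_i|\le d/4$, vanish for $|z-z_i|\ge d/2$, and be linear in between. Put $\tilde T_i=T_i*K_\sigma$ and $\psi_i=\tilde T_i\Pi_i$. This function has type $2n/\sigma\le A^{4n}\le\Lambda(\alpha)$.

We compare $\psi_i$ with $\tilde T_i$. If $|z-z_i|\le3d/4$, then (5.1) gives $|z-u_l|\ge d/4$ for $l<i$. Hence
$$|1-\Pi_i|\le\frac{Cn\sigma^2}{d^2},\qquad|\Pi_i'|\le\frac{Cn\sigma}{d^2},\qquad|\tilde T_i|\le1,\qquad|\tilde T_i'|\le\frac4d .$$
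At all other points, Lemma 4.1 applied to $dT_i/4$ and the bounds on $S$ give
$$|\tilde T_i|\le\frac{C\sigma^2}{d^2},\qquad|\tilde T_i'|\le\frac{C\sigma^2}{d^3},\qquad|1-\Pi_i|\le1,\qquad|\Pi_i'|\le\frac{Cn}\sigma .$$
Therefore
$$\|\psi_i-\tilde T_i\|_*\le Cn\sigma/d^2\le CnA^{-n}\le C/A .$$
Since $\tilde T_i(z_i)=1-O(\sigma/d)$, we get $\psi_i(z_i)\ge1/2$, and (5.2) gives $|a_i|\le24d_i$.

By (5.1), the support of $T_l$ for $l>i$ lies in the interval where $T_i=1$. The derivatives $T_i'$ thus have disjoint supports. So every partial sum of $\sum a_iT_i$ has supremum norm and Lipschitz constant at most $96/A$. Convolution preserves these bounds, and hence $\|f_i\|_*\le C/A\le\eta$.

The error is then at least $A^{-n}>1/H\ge\varepsilon$. Accuracy $\varepsilon$ therefore requires
$$A^{4n}>H. \tag{5.4}$$

For small $\alpha$ and $\varepsilon$, (5.3) and (5.4) together give $n-1>c\,\mathcal N(\alpha,\varepsilon)$ with a constant $c>0$. ∎
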